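\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,geometry}
\newcommand{\nrm}[1]{\lVert #1\rVert_2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof and a Sharp Constant for the Error Bound of the
Merge-and-Truncate Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Charumathi, Ramakrishna
and Vasudevan for merging the rank-$r$ truncated SVDs of $P$ column blocks of a
matrix $X$. Their bound on the spectral norm of the error is
$(2^{P+1}-3)\sigma_{r+1}(X)$. The new proof applies one inequality to every
truncation and adds the results. It needs no perturbation theorem, no
interlacing theorem and no error recurrence, and it gives the smaller factor
$2P-1$. One more observation lowers the factor to $\sqrt{2P-1}$. An example
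shows that this is the best possible factor for every $P$ and every $r\ge2$.
\end{abstract}

\section{Introduction}
The modes of a proper orthogonal decomposition (POD) are the leading left
singular vectors of a data matrix. When the matrix is too large for a direct
singular value decomposition (SVD), one can split its columns into blocks,
compress each block, and combine the results by merge-and-truncate (MAT)
operations \cite{IO,VR}. Each truncation discards part of the data. The main
theorem of Charumathi, Ramakrishna and Vasudevan \cite{CRV} compares the total
loss with the loss in a single truncated SVD of the whole matrix. That theorem
is the subject of this paper.

Matrices are real, vectors are set in bold, and $\nrm{\cdot}$ is the spectral
norm. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$,
extended by zeros. As in \cite{CRV}, $B_r=U_r\Sigma_rV_r^T$ is the SVD of $B$
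truncated to its $r$ leading terms. All terms are kept if there are fewer than
$r$, and ties may be broken in any way. Blocks are numbered by superscripts.

Earlier analyses of repeated truncation fall into two groups. The first treats
the accumulated error as a general perturbation of the data, which leads to
exponential factors. It contains \cite{CRV} and the Frobenius norm bound of
Iwen and Ong \cite[Theorem~3]{IO}. The second keeps track of the discarded
parts themselves. I recall the view of incremental SVD as a sequence of
orthogonal transformations from the right, with discarded singular values
controlled by those of the data, from Chahlaoui, Gallivan and Van Dooren
\cite{CGV}; see \cite{BGV} for block updates. For truncation by tolerance,
Fareed and Singler \cite{FS} bound the operator norm error by a sum of local
errors, and Zhang \cite{Zhang} reduces the linear growth to a square root.
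The closest work is that of Himpe, Leibner and Rave
\cite[Theorems~3.3 and~3.4]{HLR}, on merge trees with Frobenius norm
tolerances. They use the orthogonality of the local errors, and they show that
a local POD needs no more modes than a direct POD with the same tolerance.
Inequalities (\ref{eq:step}) and (\ref{eq:sqrt}) below are fixed-rank, spectral
norm counterparts of these results.

The underlying ideas therefore belong to the second group of papers, although
no result from them is assumed here. The contribution is to reduce the theorem
of \cite{CRV} to a one-paragraph argument, and to determine its optimal
constant for $r\ge2$. I have not found either in the literature.

Section~\ref{sec:old} states the theorem and reviews its existing proof.
Section~\ref{sec:new} contains the whole of the new proof.
Section~\ref{sec:sharp} gives the optimal constant and is not needed for the
original theorem. Section~\ref{sec:end} is a brief conclusion, and
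Appendix~\ref{app:example} contains the worst-case example.

\section{The existing error bound and motivation}\label{sec:old}
Let $r,P\ge1$ and let $X=\begin{bmatrix}X^{(1)}&\cdots&X^{(P)}\end{bmatrix}$ be
any matrix, split into column blocks of any widths. A series of MAT operations
forms
\begin{equation}\label{eq:mat}
 Z^{(0)}=X^{(1)},\qquad
 Z^{(j)}=\begin{bmatrix}Z^{(j-1)}_r&X^{(j+1)}_r\end{bmatrix}
 \quad(1\le j\le P-1),
\end{equation}
and returns $Z_r$, where $Z=Z^{(P-1)}$. An implementation stores only SVD
factors, but (\ref{eq:mat}) is the process that is analysed in \cite{CRV}.

\medskip
\noindent\textbf{Theorem} (\cite{CRV}).
\emph{For every such $X$, partition and rank $r$,}
\begin{equation}\label{eq:old}
 \nrm{X-Z_r}\le(2^{P+1}-3)\,\sigma_{r+1}(X).
\end{equation}

Write $\sigma=\sigma_{r+1}(X)$, and let $e_j$ be the distance from $Z^{(j)}$ to
the first $j+1$ blocks of $X$. The existing proof has four parts.
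\begin{enumerate}
\item Optimality of the truncated SVD handles the last truncation, giving
      $\nrm{X-Z_r}\le\sigma+2e_{P-1}$.
\item Interlacing for submatrices handles the first merge, giving
      $e_1\le2\sigma$.
\item Weyl's perturbation inequality and interlacing handle the other merges,
      giving $e_j\le2e_{j-1}+2\sigma$.
\item The recurrence is solved and substituted into the first estimate.
\end{enumerate}
The doubling in the third part allows for earlier errors to increase the
singular values that are discarded later. However, those errors come from
projections, which cannot increase singular values. Once this is used, all
truncations can be treated alike, and none of the estimates depends on an
earlier one.

\section{Proposed proof}\label{sec:new}

\subsection{A single truncation}
Two textbook properties of the truncated SVD are used.
\begin{enumerate}
\item $B_r=BV_rV_r^T$, and $V_rV_r^T$ is an orthogonal projector.
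\item $\nrm{B-B_r}=\sigma_{r+1}(B)\le\nrm{B-L}$ for every $L$ of rank at most
      $r$ (Eckart--Young--Mirsky).\footnote{The equalities in both properties
      can be read off from the SVD. For the inequality, suppose
      $\sigma_{r+1}(B)>0$. The span of the first $r+1$ right singular vectors
      contains a unit vector $\bm v$ with $L\bm v=0$, and
      $\nrm{(B-L)\bm v}=\nrm{B\bm v}\ge\sigma_{r+1}(B)$.}
\end{enumerate}

\subsection{Error analysis for repeated truncation}\label{sec:proof}
Carry out (\ref{eq:mat}) in place, on a working matrix $W$ that starts as $X$.
First truncate each of the $P$ blocks. Then, for $j=1,\dots,P-1$, truncate the
first $j+1$ blocks together. These $2P-1$ steps take $W$ from $X$ to $Z_r$, and
each replaces a group $B$ of columns of $W$ by $B_r$.

By property~1, a step multiplies $W$ on the right by
$\diag(I,V_rV_r^T,I)$, which has norm at most one. Selecting a group of columns
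is also a right multiplication by a matrix of norm at most one. So every
matrix that is truncated has the form $B=XC$ with $\nrm{C}\le1$. Since $X_rC$
has rank at most $r$, property~2 gives
\begin{equation}\label{eq:step}
 \nrm{B-B_r}\le\nrm{XC-X_rC}\le\nrm{X-X_r}=\sigma_{r+1}(X).
\end{equation}
Thus each step moves $W$ by at most $\sigma_{r+1}(X)$, and the triangle
inequality yields
\begin{equation}\label{eq:linear}
 \boxed{\ \nrm{X-Z_r}\le(2P-1)\,\sigma_{r+1}(X).\ }
\end{equation}
As $P+1\le2^P$, the factor $2P-1$ is at most $2^{P+1}-3$. This proves the
theorem. \hfill$\square$

\medskip
Two remarks can be made.
\begin{enumerate}
\item The proof in \cite{CRV} rests on three theorems about singular values.
      Only one of them, property~2, is used here. No hypothesis has been added,
      and the factor is strictly smaller for every $P\ge2$.
\item The order of the merges played no role. Any $N$ successive rank-$r$
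      truncations of groups of columns change $X$ by at most
      $N\sigma_{r+1}(X)$. In particular, (\ref{eq:linear}) holds for every
      binary merge tree with $P$ leaves.
\end{enumerate}

\section{Further results}\label{sec:sharp}
The triangle inequality can be improved, because the discarded parts have
mutually orthogonal row spaces (compare \cite{HLR}). Let $W^{(s)}$ be the
working matrix after $s$ steps and let $D^{(s)}=W^{(s-1)}-W^{(s)}$, so that
$X-Z_r=\sum_sD^{(s)}$.

Fix a step $s$. Let $J$ be the set of columns on which it acts, and let
$Q=\diag(0,I-V_rV_r^T,0)$ be the projector complementary to the one it applies.
Then
\[
 D^{(s)}=D^{(s)}Q,\qquad W^{(s)}Q=0 .
\]
A later step acts on a set of columns that either contains $J$ or is disjoint
from $J$. Truncation is also a left multiplication, $B_r=U_rU_r^TB$. A later
step therefore either multiplies all the columns in $J$ on the left by the same
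matrix or leaves them alone. Since $WQ$ depends only on these columns, the
relation $WQ=0$ persists. For $s'>s$ it follows that $D^{(s')}Q=0$, and hence
$D^{(s')}(D^{(s)})^T=D^{(s')}Q(D^{(s)})^T=0$. Consequently
\[
 (X-Z_r)(X-Z_r)^T=\sum_{s=1}^{2P-1}D^{(s)}(D^{(s)})^T .
\]
Taking norms and using (\ref{eq:step}),
\begin{equation}\label{eq:sqrt}
 \boxed{\ \nrm{X-Z_r}\le\sqrt{2P-1}\;\sigma_{r+1}(X).\ }
\end{equation}
For $P=10$, the factors in (\ref{eq:old}), (\ref{eq:linear}) and
(\ref{eq:sqrt}) are $2045$, $19$ and about $4.36$.
Appendix~\ref{app:example} shows that $\sqrt{2P-1}$ cannot be replaced by a
smaller number for any $P\ge1$ and $r\ge2$. The bound also holds for $r=1$, but
it is not claimed to be optimal in that case.

\section{Conclusion}\label{sec:end}
Every matrix truncated in a series of MAT operations is the data matrix times a
contraction, so it is at least as close to rank $r$ as the data matrix is.
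Adding this estimate over the $2P-1$ truncations proves the theorem of
\cite{CRV}, with a linear factor in place of the exponential one. Adding in
squares gives $\sqrt{2P-1}$, the exact worst-case factor for $r\ge2$.

\appendix
\section{A worst-case example}\label{app:example}
Incremental SVD is known to perform badly on adversarial inputs, such as those
that make it discard one direction repeatedly \cite{GLPW,DGP}. The example
below arranges for the block truncations and the merges all to discard nearly
the same direction.

\subsection{Construction}
Fix $P\ge1$, $r\ge2$ and $a>1$, and put $N=2P-1$. Take $t>a$ so large that
$1+\sqrt N/t<a$. Split the identity matrix of order $P(r-1)$ into blocks
$H^{(1)},\dots,H^{(P)}$ of $r-1$ columns each, and set
\[
 A^{(1)}=\begin{bmatrix}t^2&0\\0&1\end{bmatrix},\qquad
 A^{(i)}=\begin{bmatrix}t&-1/t\\1&1\end{bmatrix}\ \ (i\ge2),\qquad
 X^{(i)}=\begin{bmatrix}A^{(i)}&0\\0&aH^{(i)}\end{bmatrix}.
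\]
Let $A=\begin{bmatrix}A^{(1)}&\cdots&A^{(P)}\end{bmatrix}$. Up to the order of
its columns, $X=\diag(A,aI)$. Its rank is $2+P(r-1)\ge r+1$, and at most two of
its singular values exceed $a$. Hence $0<\sigma_{r+1}(X)\le a$. The second row
of $X$ has length $\sqrt N$.

\subsection{Verification}
The claim is that every matrix that is truncated has, up to the order of its
columns, the form $\diag(F,G)$, where
\begin{enumerate}
\item $F$ has two rows and $\sigma_1(F)>a>\sigma_2(F)$;
\item $G$ has rank at least $r-1$, and its nonzero singular values all equal
      $a$.
\end{enumerate}
However ties are broken, the rank-$r$ truncation of such a matrix has the form
$\diag(F_1,G_{r-1})$.

The columns of $A^{(i)}$ are orthogonal. Their lengths are $t^2$ and $1$ for
$i=1$, and $\sqrt{t^2+1}$ and $\sqrt{1+t^{-2}}\le1+1/t$ for $i\ge2$. So the
claim holds for each block $X^{(i)}$, and $A^{(i)}_1$ is $A^{(i)}$ with its
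second column set to zero.

Now let $j\ge1$ and suppose that the claim holds for
$Z^{(0)},\dots,Z^{(j-1)}$. Then $Z^{(j)}$ has the form $\diag(F,G)$. Here $G$
consists of two matrices side by side, supported on disjoint rows, each with
exactly $r-1$ nonzero singular values, all equal to $a$. This gives the second
condition. Also $F=\begin{bmatrix}S&A^{(j+1)}_1\end{bmatrix}$, where $S$ has
rank one. Neither appending columns nor truncating to rank one lowers the
largest singular value, so
\[
 \sigma_1(F)\ge\nrm{S}\ge\nrm{A^{(1)}}=t^2>a .
\]
Let the unit vector $\bm u=(u_1,u_2)^T$ span the range of $S$. The second row of
$S$ has length $|u_2|\,\nrm{S}$. By Section~\ref{sec:proof}, $Z^{(j)}=XC$ with
$\nrm{C}\le1$, so this length is at most $\sqrt N$. Thus
$|u_2|\le\sqrt N/t^2$. The only column of $F$ that can lie outside the span of
$\bm u$ is $(t,1)^T$, so
\[
 \sigma_2(F)\le\nrm{F-\bm u\bm u^TF}=|u_1-tu_2|\le1+\sqrt N/t<a .
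\]
This proves the claim.

In particular, the first two rows of $Z_r$ form a matrix of rank one, and so
$\nrm{X-Z_r}\ge\sigma_2(A)$. As $t\to\infty$ with $P$ fixed,
\[
 AA^T=\begin{bmatrix}t^4+O(t^2)&O(t)\\O(t)&N\end{bmatrix},\qquad
 \sigma_2(A)^2\ge\frac{\det(AA^T)}{\tr(AA^T)}\longrightarrow N .
\]
The supremum of $\nrm{X-Z_r}/\sigma_{r+1}(X)$ over these matrices is therefore
at least $\sqrt N/a$. Since $a>1$ was arbitrary, the factor $\sqrt{2P-1}$ in
(\ref{eq:sqrt}) is optimal. \hfill$\square$

\end{document}
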